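# Brief Announcement: A Pigeonhole Proof for Bipartite Matching via Sampling

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In this paper we revisit the sampling algorithm of Behnezhad, Derakhshan, Esfandiari, Tan and Yami for maximum matching in $n$-vertex bipartite graphs. Their main theorem states that $1/\varepsilon$ rounds of $n^{1.5}$ samples give a $(1-\varepsilon)$-approximation. We prove this in a few lines, with failure probability at most $(2/e^4)^n$, by showing that the vertex covers computed by the algorithm miss disjoint sets of edges.

The original statement claims failure probability $(2/e)^{n/\varepsilon}$. Our bound implies this for $\varepsilon\ge 1/10$, but we show that it is false when $1/\varepsilon$ is a fixed integer of at least 56 and $n$ is large. We recover the claimed probability for all $\varepsilon\in(0,1)$ in two ways: with about 10% more rounds, or with the same number of rounds and up to $n^{1.5}/\sqrt{\varepsilon}$ samples per round.

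## 1 INTRODUCTION

Classical matching algorithms keep the whole graph in memory, which is not an option for massive dense inputs. A *streaming* algorithm instead scans the edges a few times and stores only a small part of them.

McGregor [10] showed that a $(1-\varepsilon)$-approximate matching can be found in near-linear space with a number of passes depending only on $\varepsilon$. Ahn and Guha [1] reduced the number of passes for bipartite graphs, and later [2] obtained $O(p/\varepsilon)$ rounds with roughly $n^{1+1/p}$ space. Assadi, Liu and Tarjan [4] gave an $O(1/\varepsilon^2)$-pass auction algorithm for bipartite graphs, recently simplified by Konrad et al. [8].

Behnezhad et al. [5] proposed to repeatedly sample $n^{1.5}$ edges among those missed by a minimum vertex cover of the stored edges. Their Theorem 4.5 asserts that $r\ge1/\varepsilon$ rounds give a $(1-\varepsilon)$-approximation in bipartite graphs with probability at least $1-(2/e)^{n/\varepsilon}$. The proof uses negative correlation to show that the first sample meets every dense induced subgraph. It then tracks the gap to the optimum and the number of optimal edges stored from round to round.

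The simplest related analysis we know is that of Assadi [3], for a different algorithm which doubles the weights of missed edges. That algorithm takes $O(\log n/\varepsilon)$ passes, or $O(1/\varepsilon)$ passes with $n^{1+\Omega(1)}$ space. Its analysis combines a union bound in each round, an average over a maximum matching, and upper and lower bounds on a potential function.

In this paper, we derive the approximation guarantee of [5] from one observation: with high probability, *no edge is missed by two of the covers*. One of $r$ covers therefore touches a $1-1/r$ fraction of the edges of a maximum matching, and Kőnig's theorem finishes the proof (Theorem 4.2). No potential, progress measure or correlation inequality is needed.

The ingredients have precedents. The union bound over vertex sets appears in Lattanzi et al. [9], and [5] uses it for the same purpose as we do. Storing violated constraints so that they are never violated again is Clarkson's idea [6]. Averaging over a maximum matching appears in [3, Lemma 3.2], and Objois and Vladu [11] extend that approach to linear programs. Our simplification is to apply the averaging directly to disjoint sets of missed edges.

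**A correction.** The probability printed in [5] cannot be proved in general. The argument there supports $1-(2/e)^n$, and the factor $1/\varepsilon$ enters the exponent without justification when the rounds are combined. Theorem 5.1 refutes the printed bound for every fixed integer $1/\varepsilon\ge56$ and large $n$. Theorem 4.2 keeps the algorithm, sample size, ratio and number of rounds of [5], and has success probability at least $1-(2/e^4)^n$. Theorems 4.3 and 4.4 attain the printed probability by changing, respectively, the number of rounds and the sample size.

## 2 NOTATIONS

The input is a simple bipartite graph $G=(V,E)$ with $n$ vertices and $m\le n^2/4$ edges. We write $\mu(S)$ for the maximum matching size of a graph or edge set $S$. A vertex set *misses* an edge if it contains neither endpoint. Throughout, $0<\varepsilon<1$.

The only result we quote is Kőnig's theorem [7]: a minimum vertex cover of a bipartite graph $S$ has exactly $\mu(S)$ vertices.

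A uniformly random $s$-subset of an $N$-element set avoids $t$ given elements with probability at most

$$(1-t/N)^s\le e^{-st/N}. \tag{1}$$

Indeed, draw the elements one at a time. Until a given element is hit, each draw hits one with probability at least $t/N$.

## 3 ALGORITHM

Figure 1 restates the algorithm of [5]. It has a parameter $\alpha>0$, and we put $s=\lceil n\alpha\rceil$. Ties between minimum vertex covers may be broken arbitrarily.

```
S_0 ← ∅,  F_0 ← E
for i = 1, 2, ... while F_{i-1} ≠ ∅:
    U   ← uniformly random subset of F_{i-1} of size min(s, |F_{i-1}|)
    S_i ← S_{i-1} ∪ U
    C_i ← a minimum vertex cover of S_i
    F_i ← the edges of G missed by C_i
```

**Figure 1: The sampling algorithm.**

The answer after $r$ rounds is a maximum matching of $S_r$. If the loop ends, we keep $S_i$, $C_i$ and $F_i=\emptyset$ fixed from then on. The sets $F_i$ need not be stored, since a round can be carried out in one pass by reservoir sampling.

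## 4 ANALYSIS

If $m\le s$, then $S_1=E$ and the theorems of this section are trivial, so we assume $m>s$. We first show that disjointness is all we need.

**Lemma 4.1.** *If $k\ge1$ of the sets $F_1,\dots,F_r$ are pairwise disjoint, then $\mu(S_r)\ge(1-1/k)\,\mu(G)$.*

*Proof.* Let $M$ be a maximum matching of $G$. One of the $k$ sets, say $F_i$, contains at most $|M|/k$ edges of $M$. Each other edge of $M$ has its own endpoint in $C_i$. By Kőnig's theorem, $\mu(S_r)\ge\mu(S_i)=|C_i|\ge(1-1/k)|M|$. $\square$

The first sample alone makes all the sets disjoint.

**Theorem 4.2.** *Let $\alpha=\sqrt n$. With probability at least $1-(2/e^4)^n$, we have $\mu(S_r)\ge(1-1/r)\,\mu(G)$ for every $r\ge1$. On this event, any $r\ge1/\varepsilon$ rounds give a $(1-\varepsilon)$-approximation.*

*Proof.* By (1), a fixed vertex set that misses more than $s$ edges covers $S_1$ with probability at most $e^{-s^2/m}\le e^{-4n}$. So, except with probability $2^ne^{-4n}$, every vertex cover of $S_1$ misses at most $s$ edges. Each $C_i$ is such a cover. Hence round $i+1$ stores all of $F_i$, and no later cover misses any of these edges. Thus $F_1,\dots,F_r$ are pairwise disjoint, and Lemma 4.1 applies with $k=r$. $\square$

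This completes the proof of the main result. Since $2/e^4<(2/e)^{10}$, it gives Theorem 4.5 of [5] exactly as printed when $\varepsilon\ge1/10$.

The rest of the paper concerns the printed probability for smaller $\varepsilon$. We first attain it with a few spare rounds, by taking the union bound over tuples of vertex sets.

**Theorem 4.3.** *Let $\alpha=\sqrt n$ and $r\ge\lceil1/\varepsilon\rceil+\lceil1/(10\varepsilon)\rceil-1$. Then $\mu(S_r)\ge(1-\varepsilon)\mu(G)$ with probability at least $1-(2/e)^{n/\varepsilon}$.*

*Proof.* Put $b=\lceil1/(10\varepsilon)\rceil$, and call an index $i\ge1$ *crowded* if $|F_i|>s$. For a crowded $i$, round $i+1$ stores $s$ new edges, all from $F_i$. So if there are $b$ crowded indices, at least $bs$ distinct edges are missed by one or more of their $b$ covers, and $S_1$ avoids all these edges. By (1) and a union bound over $b$-tuples of vertex sets, this has probability at most

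$$2^{bn}e^{-bs^2/m}\le(2/e^4)^{bn}\le(2/e)^{10bn}\le(2/e)^{n/\varepsilon}.$$

Otherwise, at least $r-b+1\ge1/\varepsilon$ indices $i\le r$ are not crowded. Each has $F_i\subseteq S_{i+1}$, so their sets $F_i$ are pairwise disjoint and Lemma 4.1 applies. $\square$

Alternatively, we can keep the number of rounds and raise $\alpha$. This achieves the ratio, pass count and probability claimed in [5], within the $O(n^{1.5}/\varepsilon)$ space claimed there.

**Theorem 4.4.** *Let $\alpha=\sqrt{n/\varepsilon}$ and $r=\lceil1/\varepsilon\rceil$. With probability at least $1-(2/e)^{n/\varepsilon}$, we have both $\mu(S_r)\ge(1-\varepsilon)\mu(G)$ and $|S_r|\le2s=O(n^{1.5}/\sqrt\varepsilon)$.*

*Proof.* The sample $S_1$ avoids $F_1\cup\dots\cup F_{r-1}$. By (1) and a union bound over $(r-1)$-tuples of vertex sets, this union has at most $s$ edges, except with probability $2^{(r-1)n}e^{-4n/\varepsilon}\le(2/e)^{n/\varepsilon}$. Rounds $2,\dots,r$ then store $F_1,\dots,F_{r-1}$ in full. So $|S_r|\le2s$, the sets $F_1,\dots,F_r$ are pairwise disjoint, and Lemma 4.1 applies. $\square$

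## 5 COUNTEREXAMPLE

We now show that some change to the printed statement is unavoidable. We build a graph on which, with probability $e^{-O(n)}$, the algorithm wastes its second round and falls one round short. Nothing in Section 4 depends on this construction.

### 5.1 Instance

Fix an integer $r\ge56$, let $n$ be large, and put

$$\ell=r-1,\qquad s=\lceil n^{1.5}\rceil,\qquad d=\lceil\sqrt{2s}\,\rceil,\qquad w=\left\lfloor\frac{n-2d}{2\ell}\right\rfloor .$$

Take disjoint *blocks* $A_1,\dots,A_\ell,B_1,\dots,B_\ell$ of $w$ vertices each. The edges of $G$ are:

- the set $H$ of all edges between $B_i$ and $A_j$, for all $i<j$;
- a perfect matching $P_j$ between $A_j$ and $B_j$, for each $j$;
- a copy $D$ of $K_{d,d}$ on $2d$ further vertices.

Add isolated vertices to reach $n$ in total. The graph is bipartite, and $\mu(G)=\ell w+d<rw$ because $d=o(w)$. For each $j$, the set

$$K_j=B_1\cup\dots\cup B_{j-1}\cup A_{j+1}\cup\dots\cup A_\ell$$

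has $(\ell-1)w$ vertices and misses exactly the edges of $P_j\cup D$.

### 5.2 Execution

**Theorem 5.1.** *Fix an integer $r\ge56$, and let $n$ be sufficiently large. On the graph above, with $\alpha=\sqrt n$ and any rule for choosing minimum vertex covers,*

$$\Pr\big[\mu(S_r)<(1-1/r)\,\mu(G)\big]\ \ge\ e^{-17n}\ >\ (2/e)^{rn}.$$

*Proof.* The last inequality holds because $56(1-\ln2)>17$. For the first, note that when $a\ge s$, a uniform $s$-subset of an $(a+t)$-element set avoids $t$ given elements with probability

$$\binom as\Big/\binom{a+t}s=\prod_{i=1}^t\Big(1-\frac s{a+i}\Big)\ge(1-s/a)^t. \tag{2}$$

*Round 1.* We have $|H|\sim(\ell-1)n^2/(8\ell)$ and $|E\setminus H|\sim2n^{1.5}$. By (2), and since $\ell\ge55$,

$$\Pr[S_1\subseteq H]\ge\exp\Big(-\Big(\frac{16\ell}{\ell-1}+o(1)\Big)n\Big)\ge e^{-16.4n}.$$

Conditioned on this event, $S_1$ is a uniform $s$-subset of $H$. We claim that it then has the following property with probability $1-o(1)$.

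> $(*)$ For all $i<j$ and all nonempty $X\subseteq B_i$ and $Y\subseteq A_j$ with $|X|+|Y|\ge w$, some edge of $S_1$ joins $X$ to $Y$.

It suffices to consider $|X|+|Y|=w$. For given $i$, $j$ and $x=\min(|X|,|Y|)$, there are at most $2w^{2x}$ such pairs $(X,Y)$, each spanning at least $xw/2$ edges of $H$. By (1), the probability that $(*)$ fails is at most

$$\ell^2\sum_{x\ge1}\Big(w^2e^{-sw/(2|H|)}\Big)^x=o(1),$$

since $sw/|H|=\Theta(\sqrt n)$. From now on, assume that $S_1\subseteq H$ and that $(*)$ holds.

*The covers.* Call $P_j$ *untouched* if none of its edges has been stored. We claim that while some $P_j$ is untouched, the part $C$ of the current minimum cover that lies in the blocks is one of $K_1,\dots,K_\ell$.

Replacing $C$ by $K_j$ gives another cover of the stored edges, so $|C|\le(\ell-1)w$. Consider the $\ell-1$ disjoint pairs $(B_i,A_{i+1})$. If $C$ contains neither block of a pair in full, then $(*)$ forces it to contain more than $w$ vertices of that pair. Otherwise it contains at least $w$. The size bound therefore forces $C$ to consist of exactly one block from each pair.

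Moreover, $C$ cannot take $A_{i+1}$ from one pair and $B_{i+1}$ from the next, since by $(*)$ it would then miss a stored edge between $B_i$ and $A_{i+2}$. So all its $B$-blocks precede its $A$-blocks, which proves the claim.

*Round 2.* Since $S_1\subseteq H$, the cover $C_1$ lies in the blocks and equals some $K_j$. Thus $F_1=P_j\cup D$. By (2), round 2 draws only from $D$ with conditional probability at least $(1-s/d^2)^w\ge2^{-w}$. Assume that it does, so that all $\ell$ matchings are still untouched. As $w\le n/110$, the events assumed so far have joint probability at least

$$(1-o(1))\,e^{-16.4n}\,2^{-w}\ge e^{-17n}.$$

*Rounds $3,\dots,r$.* By the claim, each of these $\ell-1$ rounds touches at most one of the matchings. Some $P_j$ is therefore untouched after round $r$. Then $K_j$ together with one side of $D$ covers $S_r$, and

$$\mu(S_r)\le(\ell-1)w+d=\mu(G)-w<(1-1/r)\,\mu(G).\qquad\square$$

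For these values of $r$, the failure probability in Theorem 4.2 is thus optimal up to the constant in the exponent. We have not tried to find the exact range of $\varepsilon$ in which the printed bound holds.
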